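\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bG}{\mathbf{G}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Convergence Proof for Federated Learning with Client Selection and Gradient Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) saves communication by selecting a few clients and compressing their updates. For the FedCG framework, Jiang et al.\ bound the mean squared error after $K$ rounds by $\mathcal{O}(1/K)+\mathcal{O}(\alpha)+\mathcal{O}(\beta)$, where $\alpha$ and $\beta$ measure the errors of selection and compression. Their argument imports results from three earlier convergence analyses. We give a short proof that needs none of them. We regard a round of $H$ local iterations as one gradient step, and we measure the distance to the ball of radius $(\alpha+\beta/H)/\mu$ around the optimum, where $\mu$ is the strong convexity constant. Both errors then cancel from the recursion, and what remains telescopes. The proof yields the original theorem with explicit constants and an error floor quadratic in $\alpha$ and $\beta$. Examples show that the radius is optimal and clarify the hypotheses of the original statement.
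\end{abstract}

\section{Introduction}\label{sec:intro}
In federated learning (FL) \cite{fedavg}, a parameter server (PS) trains a model on data that stay with the clients. Because bandwidth is scarce, the FedCG framework of Jiang, Xu, Xu, Wang and Qian \cite{fedcg} contacts only a representative subset of the clients and lets them upload compressed updates. Its main guarantee \cite[Theorem~1]{fedcg} is that, for smooth and strongly convex losses, the model after $K$ rounds satisfies
\begin{equation}\label{eq:target}
\E\|\bx^K-\bx^*\|^2\le \mathcal{O}(1/K)+\mathcal{O}(\alpha)+\mathcal{O}(\beta).
\end{equation}
Here $\bx^*$ is the optimum, $\alpha$ bounds the approximation error of the selected subset, and $\beta$ bounds the compression error.

A proof of Eq.~(\ref{eq:target}) meets three obstacles.
\textit{(1) Local drift.} Clients evaluate gradients away from the global model.
\textit{(2) Stale selection.} The approximation error is measured at the local models of the preceding round.
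\textit{(3) Persistent bias.} Neither error has to average out over time.

The argument in \cite{fedcg} compares the model with a virtual average that is followed through every local iteration. It takes a descent inequality for this average from \cite{li}, a bound on its distance to the optimum from \cite{divfl}, and the solution of a biased recursion from \cite{craig}. We therefore ask: \textit{can the guarantee be proved directly, as briefly as the rate of ordinary stochastic gradient descent (SGD)?}

Two observations suffice. First, every point at which a gradient is evaluated lies within a few step lengths of the global model. Drift and staleness thus contribute only a term of second order in the step size. Second, outside a suitable ball around $\bx^*$, strong convexity outweighs the bias. The distance to that ball obeys the recursion of \emph{unbiased} SGD. Our contributions are the following.
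\begin{itemize}
\item We prove Eq.~(\ref{eq:target}) using triangle inequalities, one expansion of a square and one telescoping sum. No earlier convergence result is invoked.
\item The same proof shows that the expected squared distance to the ball is $\mathcal{O}(1/K)$. The radius is optimal, and the error floor improves to $\mathcal{O}(\alpha^2+\beta^2)$.
\item The theorem in \cite{fedcg} lists that paper's Lemma~1 among its hypotheses. We prove it in that form. We also prove it without that hypothesis, when $\alpha$ is measured with the weights that the PS actually uses. A counterexample shows that this qualification cannot be omitted.
\end{itemize}

Section~\ref{sec:related} discusses earlier analyses, and Section~\ref{sec:prelim} fixes the model. The whole proof is in Section~\ref{sec:convergence}. Section~\ref{sec:examples} tests the result on three examples, and Section~\ref{sec:conclusion} concludes.

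\section{Related Work}\label{sec:related}
One line of work analyzes FL through a virtual average of the local models, as in Stich \cite{stich} and Li et al.\ \cite{li}. Balakrishnan et al.\ \cite{divfl} combine this method with the coreset analysis of Mirzasoleiman et al.\ \cite{craig} to treat diverse client selection. FedCG \cite{fedcg} extends their argument to compression, and these two papers are the closest to ours. FedCG also has a journal version \cite{journal}; our comments concern the arXiv text. FedCore \cite{fedcore} obtains a bound of the same shape for coresets of local data.

A second line treats the update as an inexact gradient. Viewing a whole round as one step is familiar from Karimireddy et al.\ \cite{scaffold}. It is also well known that bounded bias leads to a neighborhood of the optimum \cite{tadic,biased}. In particular, Ajalloeian and Stich \cite{biased} prove a tight quadratic error floor for SGD with a small constant step. Vardhan et al.\ \cite{vardhan} apply that result to a fixed weighted subset of clients with one local step. Castillo et al.\ \cite{castillo} bound gradient norms under submodular selection for nonconvex losses. These results concern other step sizes or other error criteria than Eq.~(\ref{eq:target}).

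Our proof belongs to the second line, and its ingredients are classical. The unbiased recursion and the bound $G/\mu$ on the distance to the optimum appear in the analysis of SGD \cite{nemirovski,rakhlin}. Telescoping with polynomial weights is used in \cite{lacoste}. Ignoring errors below the level of the disturbance resembles the dead zones of adaptive control \cite{deadzone}. What we add is the combination, with a radius chosen so that both errors disappear from the recursion.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{Federated Learning Basics}
There are $N$ clients with differentiable losses $F_n:\mathbb{R}^d\to\mathbb{R}$. The objective is $F=\sum_n p_nF_n$, where $p_n\ge0$ and $\sum_np_n=1$. In round $k\ge0$, client $n$ starts from $\bx_n^{k,0}=\bx^k$ and computes
\[
\bx_n^{k,j+1}=\bx_n^{k,j}-\eta_k\nabla F_n(\bx_n^{k,j};\xi_n^{k,j}),\quad 0\le j<H.
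\]
Its update is $\bG_n^k=\sum_{j<H}\nabla F_n(\bx_n^{k,j};\xi_n^{k,j})$. As in \cite{fedcg}, the analysis defines these quantities for all clients, selected or not. Samples are fresh, meaning that each stochastic gradient has conditional mean $\nabla F_n(\bx_n^{k,j})$ given the past.

\subsection{Client Selection and Gradient Compression}
At the start of round $k$, the PS chooses a subset $\mathcal{M}^k$ of $M$ clients, and weights $w_n^k\ge0$ that sum to one and vanish outside $\mathcal{M}^k$. This choice may depend on the entire past. The PS receives compressed updates $\tilde{\bG}_n^k$ and sets
\begin{equation}\label{eq:update}
\bx^{k+1}=\bx^k-\eta_k\sum_{n\in\mathcal{M}^k}w_n^k\tilde{\bG}_n^k.
\end{equation}
FedCG is the case $w_n^k=1/M$. The compressor is arbitrary, so it may be biased, be random, or use error compensation. We write $\E_k$ for expectation conditioned on everything that precedes the samples of round $k$, including the weights $w_n^k$.

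\subsection{Problem Formulation}
Our task is to prove Eq.~(\ref{eq:target}) for the learning rates
\begin{equation}\label{eq:rate}
\eta_k=\frac{\lambda}{k+\tau},\qquad \tau>0,\quad \lambda\ge\frac{1}{\mu H},
\end{equation}
with $\mu$ as in Assumption~\ref{as:convex} below. This range contains the range $\lambda>1/\mu$ of \cite{fedcg}. We put $h_k=H\eta_k$ and define the direction $\bv^k$ of round $k$ by
\[
\bx^{k+1}=\bx^k-h_k\bv^k.
\]

\section{Convergence Analysis}\label{sec:convergence}
We use three of the four assumptions of \cite{fedcg}. Its variance assumption is not needed. Inequalities between random quantities are meant almost surely.

\begin{assumption}\label{as:smooth}
Each $F_n$ is $L$-smooth: for all $\bx,\by$,
$F_n(\bx)\le F_n(\by)+\langle\nabla F_n(\by),\bx-\by\rangle+\frac L2\|\bx-\by\|^2$.
\end{assumption}
\begin{assumption}\label{as:convex}
Each $F_n$ is $\mu$-strongly convex: for all $\bx,\by$,
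$F_n(\bx)\ge F_n(\by)+\langle\nabla F_n(\by),\bx-\by\rangle+\frac\mu2\|\bx-\by\|^2$.
\end{assumption}
\begin{assumption}\label{as:bounded}
$\|\nabla F_n(\bx_n^{k,j};\xi_n^{k,j})\|\le G$ for all $n$, $k$ and $j$.
\end{assumption}

We quote one textbook fact: a convex function satisfying Assumption~\ref{as:smooth} has an $L$-Lipschitz gradient \cite[Theorem~2.1.5]{nesterov}.

Let $\by_n^k=\bx_n^{k-1,H}$ be the last local model of the preceding round, with $\by_n^0=\bx^0$. The approximation and compression errors are
\begin{equation}\label{eq:errors}
\alpha_k=\Big\|\sum_{n}(w_n^k-p_n)\nabla F_n(\by_n^k)\Big\|,\quad
\beta_n^k=\|\tilde{\bG}_n^k-\bG_n^k\|.
\end{equation}
The definition of $\alpha_k$ in \cite{fedcg} is this expression with $1/N$ in place of $p_n$ and $\gamma_n^k/N$ in place of $w_n^k$, where $\gamma_n^k$ counts the clients represented by client $n$.

Fix $K\ge1$ and constants $\alpha,\beta\ge0$. We suppose that \emph{one} of the following conditions holds throughout the rounds $k<K$.
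\begin{itemize}
\item[(A)] $\alpha_k\le\alpha$, and $\beta_n^k\le\beta$ for all $n\in\mathcal{M}^k$.
\item[(B)] $\|\bx^{k+1}-\sum_np_n\by_n^{k+1}\|\le LGH^2\eta_k^2+(H\alpha+\beta)\eta_k$.
\end{itemize}
Condition (A) says only that the two errors are bounded, and it is our main case. Condition (B) is the inequality of \cite[Lemma~1]{fedcg} with the errors replaced by their upper bounds. We include it because \cite[Theorem~1]{fedcg} assumes it, so that case (B) covers that theorem exactly as printed. The proof of case (A) makes no use of (B).

Put $\delta=\alpha+\beta/H$. Let $V=2G$ in case (A) and $V=(2+LH\lambda)G$ in case (B). We first show that a round is an inexact gradient step.

\begin{lemma}\label{lem:round}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:bounded}, Eq.~(\ref{eq:rate}) and either (A) or (B) hold, and that $\delta\le G$. For $2\le k<K$,
\[
\|\bv^k\|\le V,\qquad \|\E_k\bv^k-\nabla F(\bx^k)\|\le\delta+13LGh_k.
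\]
\end{lemma}
\begin{proof}
Let $\bg_n^k=\bG_n^k/H$. In every round, Assumption~\ref{as:bounded} gives $\|\bg_n^k\|\le G$ and $\|\bx_n^{k,j}-\bx^k\|\le Gh_k$ for $j\le H$. Since $\E_k\bg_n^k=\frac1H\sum_{j<H}\E_k\nabla F_n(\bx_n^{k,j})$ and $\nabla F_n$ is $L$-Lipschitz,
\begin{equation}\label{eq:drift}
\|\E_k\bg_n^k-\nabla F_n(\bx^k)\|\le LGh_k.
\end{equation}

\textit{Case (A).} By Eq.~(\ref{eq:update}),
\begin{equation}\label{eq:compress}
\Big\|\bv^k-\sum_nw_n^k\bg_n^k\Big\|\le\beta/H.
\end{equation}
As $\beta/H\le G$, we get $\|\bv^k\|\le2G$, and likewise $\|\bv^{k-1}\|\le2G$. Passing through $\bx^{k-1}$ gives $\|\by_n^k-\bx^k\|\le3Gh_{k-1}\le6Gh_k$, because $k\ge2$. Now replace each $\by_n^k$ by $\bx^k$ in Eq.~(\ref{eq:errors}). Since $\sum_n|w_n^k-p_n|\le2$,
\begin{equation}\label{eq:select}
\Big\|\sum_nw_n^k\nabla F_n(\bx^k)-\nabla F(\bx^k)\Big\|\le\alpha+12LGh_k.
\end{equation}
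The weights are fixed under $\E_k$, so Eqs.~(\ref{eq:drift})--(\ref{eq:select}) add up to the second bound.

\textit{Case (B).} Dividing (B) by $h_k$ gives $\|\bv^k-\sum_np_n\bg_n^k\|\le\delta+LGh_k$. The first bound follows from $h_k\le H\lambda$, and the second from Eq.~(\ref{eq:drift}).
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:bounded}, Eq.~(\ref{eq:rate}) and either (A) or (B) hold. Let $\mathcal{B}$ be the closed ball of radius $\delta/\mu$ around the minimizer $\bx^*$ of $F$, and let
\[
C=\max\big\{(\tau+1)G^2/\mu^2,\ H^2\lambda^2(V^2+26LG^2/\mu)\big\}.
\]
Then
\begin{align}
\E\dist(\bx^K,\mathcal{B})^2&\le\frac{C}{K+\tau-1},\label{eq:ball}\\
\E\|\bx^K-\bx^*\|^2&\le\frac{2C}{K+\tau-1}+\frac{2\min\{\delta,G\}^2}{\mu^2}.\label{eq:main}
\end{align}
In particular, Eq.~(\ref{eq:target}) holds, as $\min\{\delta,G\}^2\le G(\alpha+\beta/H)$.
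\end{theorem}
\begin{proof}
Adding the strong convexity inequalities of $F$ for the pairs $(\bx^k,\bx^*)$ and $(\bx^*,\bx^k)$ gives
\begin{equation}\label{eq:monotone}
\langle\nabla F(\bx^k),\bx^k-\bx^*\rangle\ge\mu\|\bx^k-\bx^*\|^2.
\end{equation}
Taking $\E_k$ in Assumption~\ref{as:bounded} with $j=0$ shows $\|\nabla F(\bx^k)\|\le G$. Hence $\|\bx^k-\bx^*\|\le G/\mu$ for all $k$. It follows that
\[
\|\bx^K-\bx^*\|\le\dist(\bx^K,\mathcal{B})+\min\{\delta,G\}/\mu,
\]
so Eq.~(\ref{eq:ball}) implies Eq.~(\ref{eq:main}). It also follows that Eq.~(\ref{eq:ball}) holds if $\delta>G$ or $K=1$. Assume from now on that $\delta\le G$ and $K\ge2$.

Let $\bz^k$ be the point of $\mathcal{B}$ nearest to $\bx^k$, and let $\bu^k=\bx^k-\bz^k$. Then $\|\bu^k\|\le G/\mu$. Either $\bu^k=0$, or $\bu^k$ is a positive multiple of $\bx^k-\bx^*$ and $\|\bx^k-\bx^*\|=\|\bu^k\|+\delta/\mu$. In both cases Eq.~(\ref{eq:monotone}) yields
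\begin{equation}\label{eq:key}
\langle\nabla F(\bx^k),\bu^k\rangle\ge\mu\|\bu^k\|^2+\delta\|\bu^k\|.
\end{equation}
The last term cancels the bias $\delta$ in Lemma~\ref{lem:round}. Thus, by the Cauchy--Schwarz inequality, for $2\le k<K$,
\[
\langle\E_k\bv^k,\bu^k\rangle\ge\mu\|\bu^k\|^2-13LG^2h_k/\mu.
\]
Since $\bz^k\in\mathcal{B}$, we have $\|\bu^{k+1}\|\le\|\bx^{k+1}-\bz^k\|=\|\bu^k-h_k\bv^k\|$. Expand the square, and write $a_k=\E\|\bu^k\|^2$ and $t=k+\tau$:
\begin{align*}
a_{k+1}&\le(1-2\mu h_k)a_k+h_k^2(V^2+26LG^2/\mu)\\
&\le(1-2/t)a_k+C/t^2,
\end{align*}
where the second line uses $\mu H\lambda\ge1$. As $t^2-2t\le(t-1)^2$,
\[
t^2a_{k+1}\le(t-1)^2a_k+C.
\]
Summing over $2\le k<K$ and using $(\tau+1)a_2\le C$, we obtain
\begin{align*}
(K+\tau-1)^2a_K&\le(\tau+1)^2a_2+(K-2)C\\
&\le(K+\tau-1)C,
\end{align*}
which is Eq.~(\ref{eq:ball}).
\end{proof}

\textbf{Remark:} The constant $C$ does not depend on $K$, $\alpha$, $\beta$, $N$ or $M$. Selection and compression enter Eq.~(\ref{eq:ball}) only through the radius of the ball. The proof uses no descent inequality for local iterations, no measure of data heterogeneity and no upper bound on the learning rate.

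\section{Evaluation on Examples}\label{sec:examples}
The following one-dimensional examples are not needed for the proof. They examine the conclusion and the hypotheses of Theorem~\ref{thm:main}. In all of them $p_n=1/N$.

\textbf{Optimality of the Radius.}
Take $F_1(x)=\mu x^2/2+\alpha x$ and $F_2(x)=\mu x^2/2-\alpha x$, with exact gradients and $\mu\eta_0\le1$. Always select client 1 alone, and let $\tilde{\bG}_1^k=\bG_1^k+\beta$. With $\rho_k=1-(1-\mu\eta_k)^H\in(0,1]$, the two local runs end at $(1-\rho_k)x^k\mp\rho_k\alpha/\mu$. Hence $\alpha_0=\alpha$ and $\alpha_{k+1}=(1-\rho_k)\alpha$, so (A) holds. Moreover,
\[
x^{k+1}=(1-\rho_k)x^k-\rho_k\big(\alpha/\mu+\beta\eta_k/\rho_k\big).
\]
Since $\eta_k/\rho_k\to1/(\mu H)$ and $\sum_k\rho_k=\infty$, we get $x^k\to-\delta/\mu$, while $x^*=0$. All iterates are bounded, so Assumption~\ref{as:bounded} holds for some $G$. Thus, for general errors obeying (A), Eq.~(\ref{eq:ball}) fails for every smaller radius.

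\textbf{Necessity of Matching Weights.}
Take $F_1(x)=F_2(x)=(x-1)^2/2$ and $F_3(x)=(x+2)^2/2$, so that $x^*=0$. Use $H=1$, exact gradients and no compression. Always select $\{1,3\}$, with client 1 representing client 2, so that $\gamma_1^k=2$ and $\gamma_3^k=1$. Both errors, as defined in \cite{fedcg}, are then zero. However, the PS averages with weights $1/2$, and from $x^0=-1/2$ the model never moves. Assumptions~\ref{as:smooth}--\ref{as:bounded} hold with $L=\mu=1$ and $G=3/2$, and the variance is zero, yet $|x^K-x^*|^2=1/4$ for all $K$.

So Eq.~(\ref{eq:target}) does not follow from the four assumptions of \cite{fedcg} alone when $\alpha_k$ is measured with $\gamma_n^k/N$ and the PS averages with $1/M$. One can assume (B), or aggregate with $\gamma_n^k/N$, or measure $\alpha_k$ with $1/M$. Theorem~\ref{thm:main} covers all three choices.

\textbf{Effect of Sampling Noise.}
Condition (B) can fail even when the weights match. Take two clients with sample loss $(x-\xi)^2/2$, where the samples $\xi$ are independent uniform signs. Let $H=M=1$, $x^0=0$ and $\eta_k=2/(k+8)$, and use no compression. All iterates stay in $[-1,1]$, so we may take $L=\mu=1$ and $G=2$. Since $\alpha_k=|y_1^k-y_2^k|/2\le1/4$, condition (A) holds with $\alpha=1/4$ and $\beta=0$. In each round the left side of (B) equals $\eta_k$ with probability $1/2$, whereas the right side is $2\eta_k^2+\eta_k/4<\eta_k$. Case (A) therefore covers runs to which \cite[Lemma~1]{fedcg} does not apply. This is possible because Lemma~\ref{lem:round} compares only the conditional mean of the update with the gradient.

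\section{Conclusion}\label{sec:conclusion}
We have given a short and self-contained proof of the convergence theorem for FedCG. One round is a gradient step whose bias is at most $\alpha+\beta/H$ plus a term of the order of the step size. Measuring the distance to a ball of matching radius removes this bias, and one telescoping sum gives the rate together with a quadratic error floor.

\end{document}
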